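# The Exact Limits of Variational Inference for Monotone Integer Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Integer Submodular Models are Gibbs distributions over multisets of $n$ elements with $k$ levels each. Their mean-field objective is DR-submodular whether or not the energy has diminishing returns, so existing guarantees treat the two cases alike. We determine how far these guarantees can be improved for monotone energies, and find that the two cases differ sharply. In general, the best ratio attainable with polynomially many queries is $0.8263\ldots$, both for the ELBO and for the log-partition function. We also find the optimal additive error, to leading order, at every temperature. With diminishing returns, the optimal additive error is $(\frac14+o(1))\,n\log(M/n)$, where $M$ is the largest energy, and the optimal ratio is $1-(\frac14+o(1))\log\log k/\log k$. The lower bounds hold for all randomized algorithms in the value oracle model. They are matched by two algorithms that return fully factorized distributions.

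## 1. Introduction

Probabilistic Submodular Models (Djolonga & Krause, 2014) are distributions over sets whose log-density is submodular. Sahin et al. (2020) extended them to *Probabilistic Integer Submodular Models* (PISMs), with $p(\mathbf x)\propto e^{f(\mathbf x)}$ on $\{0,\dots,k-1\}^n$. They wrote the mean-field *Evidence Lower Bound* (ELBO) as the sum of an entropy and the *Generalized Multilinear Extension* (GME) of $f$. They proved that this sum is DR-submodular, and invoked the $1/e$ guarantee of Bian et al. (2017) for maximizing it.

Many integer submodular energies are *monotone*. Examples are budget allocation (Soma et al., 2014) and the multilevel facility location model in the experiments of Sahin et al. The mode of such a model is trivial, since every element should take its top level. Inference is not trivial, because raising an element gains energy and costs entropy. The best ratio we know of for objectives of this shape is the $1-1/e$ of Mitra et al. (2021), for a smooth monotone DR-submodular function plus a smooth non-negative concave one.

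Sahin et al. also stress that their approach does not need $f$ itself to have diminishing returns. It is natural to ask what this generality costs.

We make the following contributions.

1. We prove that a ratio above $\alpha_*=0.8263\ldots$ for monotone PISMs needs exponentially many queries, and we give a mean-field algorithm with ratio $\alpha_*-\varepsilon$. The same construction and algorithm determine the optimal additive error.
2. For monotone energies with diminishing returns, we give an algorithm whose error does not depend on $k$ and is logarithmic in the energy scale. We prove that its leading constant, $1/4$, is optimal.
3. We extend the second pair of bounds to continuous variables.

| Energy | Optimal ratio | Optimal additive error |
|---|---|---|
| Monotone submodular | $0.8263\ldots$ | $\mathcal E(t)\,n\log k$, for $M=t\,n\log k$ |
| Monotone DR-submodular | $1-\dfrac{\log\log k}{4\log k}$ | $\dfrac n4\log\dfrac Mn$, for $n\ll M\le nk^2$ |

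*Table 1. Limits of inference with polynomially many queries, to leading order for large $k$. Here $M=\max f$, and $\mathcal E$ is defined in (3).*

## 2. Problem Setting

Let $k\ge2$, let $\mathcal X=\{0,\dots,k-1\}^n$, and let $\top=(k-1,\dots,k-1)$. An energy $f:\mathcal X\to\mathbb R_{\ge0}$ is

- *monotone* if $f(\mathbf x)\le f(\mathbf y)$ whenever $\mathbf x\le\mathbf y$;
- *integer submodular* if $f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y)$ for all $\mathbf x,\mathbf y$;
- *DR-submodular* if every gain $f(\mathbf x+\mathbf e_i)-f(\mathbf x)$ is non-increasing in $\mathbf x$.

The third property implies the second. All energies below are monotone and integer submodular. Non-negativity is a normalization, since subtracting $f(\mathbf 0)$ does not change the model. We write $M=f(\top)$, $Z=\sum_{\mathbf x}e^{f(\mathbf x)}$ and $p=e^f/Z$. Logarithms are natural, and $u_+=\max\{u,0\}$.

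For a product $\boldsymbol\rho=(\rho_1,\dots,\rho_n)$ of categorical distributions, the GME is $F(\boldsymbol\rho)=\mathbb E_{\boldsymbol\rho}f$, and $\mathrm{ELBO}(\boldsymbol\rho)=F(\boldsymbol\rho)+H(\boldsymbol\rho)$, where $H$ is the entropy. We denote the maximum of the ELBO by $\mathrm{ELBO}^*$. Then

$$\mathrm{ELBO}^*\le\log Z=\mathbb E_pf+H(p),\qquad \max\{M,\,n\log k\}\le\log Z\le M+n\log k.\tag{1}$$

An algorithm sees $f$ through value queries and may be adaptive and randomized. We consider two tasks.

- *Variational inference.* The algorithm returns a distribution. The **value** of the run is the ELBO of that distribution, and the **target** is $\mathrm{ELBO}^*$.
- *Estimation.* The algorithm returns a number, which is the value of the run. The target is $\log Z$.

An algorithm has *ratio* $\alpha$ if, on every instance and with probability at least $2/3$, its value lies between $\alpha\cdot\text{target}$ and $\log Z$. It has *error* $E$ if the same holds with $\text{target}-E$ in place of $\alpha\cdot\text{target}$.

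Our lower bounds cover both tasks and do not require the returned distribution to factorize. Our algorithms compare an ELBO directly with $\log Z$, so they solve both tasks.

Two quantities appear in the results. Let $T_*=1.7507\ldots$ be the unique root of $e^T=1+eT$ in $(1,2)$, and put

$$\alpha_*=1-e^{-T_*}=T_*e^{1-T_*}=0.8263\ldots\tag{2}$$

For $t>0$, put

$$\mathcal E(t)=\min_{T\ge1}\big\{te^{-T}+g(T)\big\},\qquad g(T)=1-\frac{1+\log T}{T}.\tag{3}$$

We have $\mathcal E(t)\sim t/e$ as $t\to0$, and $\mathcal E(t)\to1$ as $t\to\infty$.

We use the inequality of Hoeffding (1963) in the following form. Take $r$ samples in $[0,1]$, drawn independently or without replacement. Their mean deviates from its expectation by $u$ or more in a given direction with probability at most $e^{-2ru^2}$.

## 3. The Hidden-Set Energies

All our lower bounds come from one function of two variables. For a real number $m\ge2$, let $\sigma(a,b)=(a+(m-1)b)/m$, and define on $\mathbb R^2$

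$$\Lambda(a,b)=\begin{cases}\sigma(a,b)_+^{\,m}&\text{if }a\ge b,\\ a_+\,b_+^{\,m-1}&\text{if }a\le b.\end{cases}$$

Fix $M,\theta>0$ and a fraction $\eta\in(0,\frac12]$ with $\eta n$ an integer, and set $m=1/\eta$. Fix also a non-increasing map $\varphi$ from levels to $[0,1]$ that vanishes at the top level.

Let $A$ be a uniformly random set of $\eta n$ elements. Write $a(\mathbf x)$, $b(\mathbf x)$ and $s(\mathbf x)$ for the averages of $\varphi(x_i)$ over $A$, over its complement, and over all elements. Thus $s=\eta a+(1-\eta)b$. The *hidden-set energy* and the *reference energy* are

$$f_A(\mathbf x)=M\big[1-\Lambda\big(a(\mathbf x)-\theta,\ b(\mathbf x)-2\theta\big)\big],\qquad f_*(\mathbf x)=M\big[1-\big(s(\mathbf x)-(2-\eta)\theta\big)_+^m\big].$$

We need to settle two questions.

1. *Do these energies define monotone PISMs?*
2. *Can an algorithm tell them apart?*

**Proposition 1.** *The energies $f_A$ and $f_*$ have the following properties.*

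1. *They are non-negative, monotone and integer submodular, with maximum $M$. If $\varphi$ is affine, they are DR-submodular.*
2. *$f_A(\mathbf x)=M$ whenever $a(\mathbf x)\le\theta$.*
3. *For every fixed $\mathbf x$, we have $\Pr_A[f_A(\mathbf x)\ne f_*(\mathbf x)]\le\delta:=e^{-\eta\theta^2n/2}$.*

*Proof.* Integrating separately over $a'\le b$ and $a'\ge b$ shows that

$$\Lambda(a,b)=\int_{-\infty}^a\mathbf 1[a'>0]\,\max\{0,\,b,\,\sigma(a',b)\}^{m-1}\,da'.$$

The integrand is non-negative and non-decreasing in both $a'$ and $b$. Hence $\Lambda$ is non-decreasing, supermodular, and convex in $a$.

It is also convex in $b$. For $a\le0$ it vanishes. For $a>0$, its derivative in $b$ is $(m-1)\sigma_+^{m-1}$ when $b\le a$, and $(m-1)ab^{m-2}$ when $b\ge a$. These expressions agree at $b=a$, and both are non-decreasing because $m\ge2$. Together, these facts give

$$\Lambda(\mathbf w+\mathbf u)-\Lambda(\mathbf w)\ \text{ is non-decreasing in }\mathbf w,\ \text{ for every }\mathbf u\ge\mathbf 0.\tag{4}$$

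The map $\mathbf w(\mathbf x)=(a(\mathbf x)-\theta,\,b(\mathbf x)-2\theta)$ is non-increasing and satisfies
$$\mathbf w(\mathbf x)+\mathbf w(\mathbf y)=\mathbf w(\mathbf x\vee\mathbf y)+\mathbf w(\mathbf x\wedge\mathbf y).$$
So $f_A$ is monotone. Submodularity follows from (4) with $\mathbf u=\mathbf w(\mathbf x)-\mathbf w(\mathbf x\vee\mathbf y)$, applied at the points $\mathbf w(\mathbf x\vee\mathbf y)\le\mathbf w(\mathbf y)$. If $\varphi$ is affine, raising $x_i$ by one lowers $\mathbf w$ by a fixed vector, and (4) gives diminishing returns.

The same arguments apply to $f_*$, because $\sigma_+^m$ is also non-decreasing and satisfies (4). Both functions of $\mathbf w$ are at most $1$ for $\mathbf w\le(1,1)$, and both vanish at $\mathbf w(\top)$. This proves the first statement. The second holds because $\Lambda$ vanishes when its first argument is non-positive.

For the third statement, note that $\sigma(\mathbf w(\mathbf x))=s-(2-\eta)\theta$. So the energies agree unless $a-b<-\theta$. Since $a-s=(1-\eta)(a-b)$, that event implies $a-s<-\theta/2$. The number $a$ is a mean of $\eta n$ samples drawn without replacement, and its expectation is $s$. Hoeffding's inequality gives the bound $\delta$. ∎

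The next proposition turns this agreement into a limit on inference. Its proof and all later proofs are in Appendix A.

**Proposition 2.** *Consider an algorithm for either task that makes at most $1/(10\delta)$ queries. Suppose that on $f_*$ its value is at most $\log Z(f_*)$ with probability at least $2/3$. Then there is a set $A$ such that, on $f_A$, its value is at most $\log Z(f_*)+10\delta M$ with probability at least $1/2$.*

### 3.1. On the Relation with Other Hard Instances

Hiding a set behind a symmetric function is the method of Mirrokni et al. (2008), Feige et al. (2011) and Vondrák (2013), and Proposition 2 is its usual indistinguishability step. For integer $m$, the product $ab^{m-1}$ comes from the standard coverage example in that line of work.

Two features matter here. First, the optimal exponent is not an integer: the ratio $\alpha_*$ needs $m\approx2.33$. Second, $f_A$ is flat on the whole region $a\le\theta$. The hidden elements can therefore keep part of their entropy at no cost in energy, which creates the gap for DR-submodular models.

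## 4. Lower Bounds for Monotone Integer Submodular Models

We first let $\varphi$ record only whether an element is below its top level. Under $f_A$, putting the hidden elements at the top collects all the energy and leaves the others free. An algorithm that cannot find $A$ must raise elements blindly, and it pays about $\log k$ in entropy for each one.

**Proposition 3.** *For all $\varepsilon,t>0$ there are $c>0$, $k_0$ and $n_0$ such that the following holds for $k\ge k_0$ and $n\ge n_0$. In either task, an algorithm needs at least $e^{cn}$ queries if it has*

1. *ratio $\alpha_*+\varepsilon$ on monotone PISMs, or*
2. *error $(\mathcal E(t)-\varepsilon)\,n\log k$ on monotone PISMs with $M=t\,n\log k$.*

These energies place the entire gain of an element in its last step, which diminishing returns forbids. An affine $\varphi$ gives a smaller gap.

**Proposition 4.** *Let $1\le\lambda\le k^2$, and let $n\ge4\lambda\log(10\lambda)$ be even. In either task, an algorithm with error*
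$$\frac n4\log\lambda-4n$$
*on monotone DR-submodular energies with $M=\lambda n$ needs more than $e^{n/(4\lambda)}/10$ queries.*

Two remarks apply to both propositions.

1. The obstruction is computational. In each hard instance the good distribution is fully factorized, and the difficulty is to find it. Richer variational families and sampling methods face the same bounds.
2. The bounds count queries only, so they need no complexity assumption.

## 5. Extension to Continuous Variables

Sahin et al. also consider DR-submodular energies on a box, and ask which variational families make the ELBO tractable. Take $f:[0,1]^n\to\mathbb R_{\ge0}$ and $Z=\int e^f$, and use differential entropy in the ELBO. Here DR-submodularity means that $f(\mathbf x+c\,\mathbf e_i)-f(\mathbf x)$ is non-increasing in $\mathbf x$ for every $c>0$. The following limit holds whichever family is chosen.

**Proposition 5.** *Proposition 4 holds for monotone DR-submodular energies on $[0,1]^n$, for every $\lambda\ge1$.*

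Section 6.2 shows that uniform distributions on boxes already attain this limit to leading order.

## 6. Algorithms for Optimal Mean-Field Inference

### 6.1. The Softmax Greedy Algorithm

The first algorithm grows a random multiset from $\mathbf 0$. In each step, every element occasionally draws a level from a softmax of its current gains, and keeps the larger of its old and new levels. This combines the measured continuous greedy method, run past time one (Feldman et al., 2011), with the time-varying weights of Feldman (2021).

> **Algorithm 1: Softmax Greedy**
>
> **Input:** time $T\ge1$, entropy weight $\gamma>0$, accuracy $\varepsilon\in(0,1)$.
>
> 1. Set $K=\lceil2n^2T^2/\varepsilon\rceil$ and $h=1-e^{-T/K}$. Let $\boldsymbol\rho^0$ be the point mass at $\mathbf 0$.
> 2. For $r=0,\dots,K-1$:
>    - For all $i$ and $j$, sample an estimate $\hat w_{ij}$ of $w_{ij}=\mathbb E_{X\sim\boldsymbol\rho^r}[f(X\vee j\mathbf e_i)-f(X)]$ with accuracy $\xi=\varepsilon M/(4nT)$.
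>    - Set $c_r=\gamma/\big(hK(1-h)^{K-1-r}\big)$, and let $v_i^r(j)\propto\exp(\hat w_{ij}/c_r)$.
>    - Set $\rho_i^{r+1}=(1-h)\rho_i^r+h\cdot\mathrm{Law}(\max\{X_i,J_i\})$, where $X_i\sim\rho_i^r$ and $J_i\sim v_i^r$ are independent.
>
> **Output:** $\boldsymbol\rho^K$, and the product distribution $\bar{\mathbf v}$ with marginals $\bar v_i=\frac1K\sum_rv_i^r$.

The analysis controls the energy of $\boldsymbol\rho^K$ together with the entropy of $\bar{\mathbf v}$. To obtain a single distribution with both, we move probability mass upward in one of two ways.

- **Mixing.** Return $\rho_i=\alpha_*\bar v_i+(1-\alpha_*)\cdot(\text{point mass at }k-1)$.
- **Spreading.** Return the law of a uniform level in $\{X_i,\dots,k-1\}$, where $X_i\sim\rho_i^K$.

**Proposition 6.** *Algorithm 1 makes $\mathrm{poly}(n,k,T,1/\varepsilon)$ queries. For every monotone PISM, each of the following holds with probability at least $9/10$.*

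1. *With $T=T_*$, $\gamma=\alpha_*$ and mixing, $\mathrm{ELBO}(\boldsymbol\rho)\ge(\alpha_*-\varepsilon)\log Z$.*
2. *With any $T\ge1$, $\gamma=1$ and spreading,*
$$\mathrm{ELBO}(\boldsymbol\rho)\ge\log Z-(e^{-T}+\varepsilon)M-g(T)\,n\log k-n\log(1+\log k).$$

For the estimation task, estimate $F(\boldsymbol\rho)$ within $\varepsilon M$ by sampling, add $H(\boldsymbol\rho)$, and subtract $\varepsilon M$. Choosing $T$ as in (3) in the second statement shows that both parts of Proposition 3 are tight.

### 6.2. The Shrinking Box Algorithm

Now let $f$ be DR-submodular. For $\mathbf d\in\mathcal X$, the uniform distribution on the box $\{\mathbf x:\mathbf x\ge\top-\mathbf d\}$ is fully factorized. By monotonicity, its ELBO is at least

$$B(\mathbf d)=f(\top-\mathbf d)+\sum_i\log(d_i+1).$$

Let $\Delta_i=f(\top-\mathbf d+\mathbf e_i)-f(\top-\mathbf d)$ be the gain from shortening side $i$, with $\Delta_i=0$ if $d_i=0$.

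> **Algorithm 2: Shrinking Box**
>
> 1. Start from $\mathbf d=(k-1,\dots,k-1)$.
> 2. While $f(\top-\mathbf d)<M$, choose $i$ with probability proportional to $d_i^2\Delta_i$, and decrease $d_i$ by one.
>
> **Output:** the visited box with the largest $B(\mathbf d)$.

The weights $d_i^2\Delta_i$ make the process imitate gradient ascent of $f$ in the logarithms of the side lengths.

**Proposition 7.** *Let $f$ be monotone and DR-submodular, and let $\lambda=\max\{1,M/n\}$. One run of Algorithm 2 makes $O(n^2k)$ queries. With probability at least $2/3$, the best of $\lceil4+\frac12\log\lambda\rceil$ independent runs satisfies*

$$B(\mathbf d)\ge\log Z-\frac n4\log\lambda-n\log\big(1+\log\lceil\lambda\rceil\big)-3n.$$

*On $[0,1]^n$, the same bound with $5n$ in place of $3n$ is attained with $\mathrm{poly}(n,\lambda)$ queries.*

**Corollary 8.** *For monotone DR-submodular energies with $k$ levels, the best ratio attainable with $\mathrm{poly}(n)$ queries, in either task, is*
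$$1-\Big(\frac14+o(1)\Big)\frac{\log\log k}{\log k}\qquad(k\to\infty).$$

We can now state the cost of dropping diminishing returns. At the energy scale $M=n\log k$, the optimal error per element is $(\frac14+o(1))\log\log k$ with diminishing returns. Without them it is $(\mathcal E(1)+o(1))\log k\approx0.28\log k$, which is exponentially larger.

## 7. Related Work

Bian et al. (2019) obtain ratio $1/2$ for the ELBO of set models, without assuming monotonicity. Jain et al. (2018) bound the additive error of mean-field inference for Ising models in terms of the interaction matrix. For non-monotone DR-submodular maximization, Aggarwal & Du (2026) reach $2\sqrt3-3\approx0.464$. Pedramfar & Aggarwal (2027) determine the optimal ratios for monotone DR-submodular objectives over convex sets. The ELBO is not monotone, even when $f$ is.

Sums of a submodular and a linear function are studied by Sviridenko et al. (2017), Feldman (2021), Bodek & Feldman (2022) and Qi (2022). Mitra et al. (2021) allow a concave second term. For a monotone first term and a non-negative second term, they retain fractions $1-1/e-\varepsilon$ and $1-\varepsilon$, respectively. Proposition 6 retains $\alpha_*-\varepsilon$ of the total, and its benchmark is $\log Z$ rather than the best product distribution.

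The random process behind Algorithm 1 goes back to the Poisson clocks of Calinescu et al. (2007). The closest antecedent of Propositions 3 and 6 is the work of Filmus et al. (2025) on choosing a fraction $c$ of a ground set. They obtain ratio $1-(1-c)^{1/c}$ and prove it optimal when $1/c$ is an integer. Their problem has no levels and no entropy. We know of no earlier counterpart of Algorithm 2 or of the threshold $\frac n4\log(M/n)$.

## 8. Conclusion

We determined the limits of inference in monotone PISMs. The best ratio valid for all numbers of levels is $\alpha_*$, and diminishing returns reduce the optimal additive error exponentially. In both cases, fully factorized distributions attain the best worst-case guarantee of any polynomial-query method, to leading order. Our bounds do not give the exact ratio for a fixed small $k$. They also leave open whether explicitly given energies, such as facility location, admit better guarantees.

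## Appendix A. Omitted Proofs

### Proof of Proposition 2

Fix the random bits and run the algorithm on $f_*$. The queries and the output of this run do not depend on $A$. By Proposition 1 and a union bound, the run on $f_A$ is identical except with probability at most $1/10$.

In the estimation task, the value on $f_A$ is therefore at most $\log Z(f_*)$ with probability at least $2/3-1/10>1/2$.

In the variational task, let $q$ be the distribution returned on $f_*$. Then

$$\mathbb E_qf_A+H(q)\le\log Z(f_*)+M\Pr_{X\sim q}[f_A(X)\ne f_*(X)].$$

The last probability has mean at most $\delta$ over $A$. By Markov's inequality, it exceeds $10\delta$ with probability at most $1/10$. So the claimed bound holds with probability at least $4/5$.

In both tasks, averaging over $A$ gives a fixed set with the stated property. ∎

### Proof of Proposition 3

Take $\varphi(j)=\mathbf 1[j<k-1]$, $N=n\log k$ and $M=tN$. For the first statement, we choose the value of $t$ below.

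Under $f_A$, put the elements of $A$ at the top level and make the others uniform. By Proposition 1, the energy is always $M$, so

$$\mathrm{ELBO}^*(f_A)/N\ge\zeta_1:=t+1-\eta.$$

For $f_*$, group the points by their set of non-top elements. There are $2^n$ groups, and a group with $s(\mathbf x)=s$ has at most $k^{sn}$ points. Also, $(s-2\theta)_+^m\ge s^m-2m\theta$ for $s\in[0,1]$. Hence

$$\frac{\log Z(f_*)+10\delta M}{N}\le\zeta_0+2mt\theta+\frac{\log2}{\log k}+10\delta t,\qquad \zeta_0:=t+\max_{0\le s\le1}(s-ts^m).$$

Fix $t$ and $\eta$. The last three terms become arbitrarily small if we first choose $\theta$ small and then $k$ and $n$ large. Since $\zeta_0$ and $\zeta_1$ are continuous in $\eta$, rounding $\eta$ down to a multiple of $1/n$ has a vanishing effect. Moreover, $1/(10\delta)\ge e^{cn}$ for some $c>0$ and all large $n$. By Proposition 2, it suffices to choose parameters with $\zeta_0/\zeta_1=\alpha_*$ for the first statement, and with $\zeta_1-\zeta_0=\mathcal E(t)$ for the second.

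Suppose that $t=\eta e^{T(1-\eta)}$ for some $T>0$. The concave function $s-ts^m$ is then stationary at $s=e^{-T\eta}$, which gives

$$\zeta_0=t(1-e^{-T})+e^{-T\eta}.\tag{5}$$

*First statement.* Take $T=T_*$, $\eta=1-1/T_*$ and $t=e\eta$. Then $0<\eta<1/2$, and (5) applies. By (2), $e^{-T\eta}=\alpha_*/T_*=\alpha_*(1-\eta)$. Hence $\zeta_0=\alpha_*\zeta_1$.

*Second statement.* The expression minimized in (3) has derivative $-te^{-T}+(\log T)/T^2$. This is negative at $T=1$ and positive for all large $T$. So a minimizer $T>1$ exists and satisfies $t=e^T(\log T)/T^2$. Take $\eta=(\log T)/T\le1/e$. Then $t=\eta e^{T(1-\eta)}$, and (5) gives

$$\zeta_1-\zeta_0=te^{-T}+1-\frac{\log T}T-\frac1T=\mathcal E(t).\qquad∎$$

### Proof of Propositions 4 and 5

Take $\varphi(j)=1-j/(k-1)$, $\eta=1/2$, $\theta=\lambda^{-1/2}$ and $M=\lambda n$. Then $\delta=e^{-n/(4\lambda)}$, and the assumption on $n$ gives $10\delta M\le n$.

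At least $\theta(k-1)\ge\theta k/2$ levels satisfy $\varphi\le\theta$. Make the elements of $A$ uniform on these levels, and the other elements uniform on all levels. The energy $f_A$ is then always $M$, so

$$\mathrm{ELBO}^*(f_A)\ge z_1:=M+n\log k+\frac n2\log\frac\theta2.$$

For $f_*$, use $(u-\frac32)_+^2\ge u-\frac74$ with $u=s/\theta$. Since $M\theta^2=n$, this gives

$$f_*(\mathbf x)\le M+\frac{7n}4-\sum_i\frac{\varphi(x_i)}\theta.$$

Moreover, $\sum_je^{-\varphi(j)/\theta}\le1+\theta(k-1)\le2\theta k$, because $\theta k\ge1$. Therefore

$$\log Z(f_*)\le z_0:=M+\frac{7n}4+n\log(2\theta k).$$

Subtracting, we obtain

$$z_1-(z_0+n)=\frac n4\log\lambda-\Big(\frac{11}4+\frac32\log2\Big)n>\frac n4\log\lambda-4n.\tag{6}$$

Proposition 2 now proves Proposition 4.

On $[0,1]^n$, take $\varphi(x)=1-x$. The proofs of Propositions 1 and 2 apply with steps of arbitrary length in place of unit steps. The two calculations above now give $z_1=M+\frac n2\log\theta$ and $z_0=M+\frac{7n}4+n\log\theta$, for every $\lambda\ge1$. The inequality in (6) still holds, which proves Proposition 5. ∎

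### Proof of Proposition 6

Each $w_{ij}$ is the mean of a random variable in $[0,M]$. By Hoeffding's inequality, $O(n^2T^2\varepsilon^{-2}\log(nkK))$ samples per estimate make all estimates accurate with probability at least $9/10$. Assume that they are. Write $F_r=F(\boldsymbol\rho^r)$ and $U=\mathbb E_pf$, and let $p_i$ be the marginals of $p$.

*Energy.* A sample from $\boldsymbol\rho^{r+1}$ is obtained from a sample of $\boldsymbol\rho^r$ by updating each element independently with probability $h$. Updates never decrease $f$. Counting only the outcomes with exactly one update gives

$$F_{r+1}-F_r\ge h(1-h)^{n-1}\sum_i\langle w_i,v_i^r\rangle\ge h\sum_i\langle w_i,v_i^r\rangle-n^2h^2M.$$

For all $X$ and $\mathbf x$, monotonicity and submodularity give

$$f(\mathbf x)\le f(X\vee\mathbf x)\le f(X)+\sum_i\big[f(X\vee x_i\mathbf e_i)-f(X)\big].$$

Averaging over independent $X\sim\boldsymbol\rho^r$ and $\mathbf x\sim p$ yields $\sum_i\langle w_i,p_i\rangle\ge U-F_r$.

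The softmax $v_i^r$ maximizes $\langle\hat w_i,v\rangle+c_rH(v)$ over distributions $v$. Compare it with $p_i$, and use $\sum_iH(p_i)\ge H(p)$. We get

$$F_{r+1}\ge(1-h)F_r+hU+hc_r\big(H(p)-H(\mathbf v^r)\big)-n^2h^2M-2nh\xi.$$

Multiply by $(1-h)^{K-1-r}$ and sum over $r$. Each entropy difference receives weight $\gamma/K$, and $(1-h)^K=e^{-T}$. Since $h\le T/K$, the error terms total at most $n^2T^2M/K+2nT\xi\le\varepsilon M$. Using $F_0\ge0$ and concavity of entropy, we conclude that

$$F(\boldsymbol\rho^K)+\gamma H(\bar{\mathbf v})\ge(1-e^{-T})U+\gamma H(p)-\varepsilon M.\tag{7}$$

*Distribution functions.* Write $\rho(\le j)$ for the mass of the levels up to $j$, and $\rho(>j)$ for the rest. Step $r$ multiplies $\rho_i^r(\le j)$ by $1-h\,v_i^r(>j)$. Since $1-hu\ge(1-h)^u$ for $u\in[0,1]$, we have

$$\rho_i^K(\le j)\ge e^{-T(1-z)},\qquad\text{where }z=\bar v_i(\le j).\tag{8}$$

*Mixing.* Let $T=T_*$. From $e^{Tz}\ge eTz$ and (2), the right side of (8) is at least $\alpha_*z$. For $j<k-1$, this equals $\rho_i(\le j)$. So $\rho_i$ stochastically dominates $\rho_i^K$, and monotonicity gives $F(\boldsymbol\rho)\ge F(\boldsymbol\rho^K)$. Concavity gives $H(\boldsymbol\rho)\ge\alpha_*H(\bar{\mathbf v})$. By (7) and (1),

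$$\mathrm{ELBO}(\boldsymbol\rho)\ge\alpha_*\big(U+H(p)\big)-\varepsilon M\ge(\alpha_*-\varepsilon)\log Z.$$

*Spreading.* Levels only move up, so again $F(\boldsymbol\rho)\ge F(\boldsymbol\rho^K)$. Let $D(j)=\log(k-j)$. Conditioning on $X_i$ shows that $H(\rho_i)\ge\mathbb E_{\rho_i^K}D$. Every distribution $v$ on the levels satisfies

$$\mathbb E_vD=\sum_{j=0}^{k-2}\big(D(j)-D(j+1)\big)\,v(\le j),$$

where the weights are positive and sum to $\log k$.

Apply $e^u\ge1+u$ with $u=\log T-T(1-z)$. This gives $e^{-T(1-z)}\ge z-g(T)$. Together with (8), it yields

$$H(\rho_i)\ge\mathbb E_{\bar v_i}D-g(T)\log k.$$

Gibbs' inequality gives $H(\bar v_i)-\mathbb E_{\bar v_i}D\le\log\sum_je^{-D(j)}\le\log(1+\log k)$. Sum over $i$, and apply (7) with $\gamma=1$ and $U\le M$. This proves the second statement. ∎

### Proof of Proposition 7

Let $\mathbf d^*$ maximize $B$. We first compare the algorithm with $\mathbf d^*$, and then compare $B(\mathbf d^*)$ with $\log Z$.

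*The process is well defined.* For any $\mathbf d,\mathbf d'\in\mathcal X$, monotonicity and diminishing returns give

$$f(\top-\mathbf d')-f(\top-\mathbf d)\le f\big(\top-(\mathbf d\wedge\mathbf d')\big)-f(\top-\mathbf d)\le\sum_{i:\,d_i>d_i'}d_i\Delta_i,\tag{9}$$

where the gains $\Delta_i$ are evaluated at $\mathbf d$. Taking $\mathbf d'=\mathbf 0$ shows that $\Gamma=\sum_id_i^2\Delta_i$ is positive while the loop runs. There are at most $n(k-1)$ steps, each with at most $n+1$ queries.

*A supermartingale.* Define the energy deficit and the entropy deficit by

$$G=f(\top-\mathbf d^*)-f(\top-\mathbf d),\qquad R=\sum_i\Big(\log\frac{d_i^*+1}{d_i+1}\Big)_+.$$

Then $B(\mathbf d^*)-B(\mathbf d)\le G+R$. Initially, $R=0$ and $G\le\lambda n$. Let $\psi(G)=\log(G/n)$ for $G\ge n$, and $\psi(G)=G/n-1$ for $G\le n$. This function is concave and increasing.

Consider a step with $G>n$ that shortens side $i$. If $d_i>d_i^*$, then $R$ does not change. Otherwise $R$ grows by $\log(1+1/d_i)\le1/d_i$. In both cases, concavity shows that $\psi(G)$ falls by at least $\Delta_i/G$. So the expected change of $R+\frac n4\psi(G)$ is at most

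$$\frac1\Gamma\Big[\sum_{i:\,d_i\le d_i^*}d_i\Delta_i-\frac n{4G}\sum_i(d_i\Delta_i)^2\Big].$$

Put $W=\sum_id_i\Delta_i$. By (9), the first sum is at most $W-G$. By Cauchy–Schwarz, $n\sum_i(d_i\Delta_i)^2\ge W^2$. The bracket is therefore at most

$$W-G-\frac{W^2}{4G}=-\frac{(W-2G)^2}{4G}\le0.$$

Let $\tau$ be the first time at which $G\le n$. This time is bounded, because $G\le0$ when the loop ends. Optional stopping gives

$$\mathbb E\Big[R_\tau+\frac n4\psi(G_\tau)\Big]\le\frac n4\log\lambda.$$

Since $G_\tau\le n$, we have $\frac n4\psi(G_\tau)=(G_\tau-n)/4\ge G_\tau-n$. Hence the output of one run satisfies

$$\mathbb E\big[B(\mathbf d^*)-B(\mathbf d)\big]\le\mu:=\frac n4\log\lambda+n.$$

The difference is non-negative. By Markov's inequality, it is at most $\mu+n$ with probability at least $n/(\mu+n)=1/(2+\frac14\log\lambda)$. With the stated number of runs, the best box therefore satisfies

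$$B(\mathbf d)\ge B(\mathbf d^*)-\frac n4\log\lambda-2n\tag{10}$$

with probability at least $1-e^{-2}>2/3$.

*The best box is close to $\log Z$.* Let $J=\lceil\lambda\rceil$. For $\mathbf x\in\mathcal X$, let $\mathbf u=\lfloor\mathbf x/J\rfloor$, rounded in each coordinate. Along the chain $\mathbf x-J\mathbf u,\dots,\mathbf x-\mathbf u,\mathbf x$, the $J$ increments of $f$ are non-increasing and sum to at most $M$. So

$$f(\mathbf x)\le f(\mathbf x-\mathbf u)+M/J\le f(\mathbf x-\mathbf u)+n.$$

The box with lowest point $\mathbf x-\mathbf u$ has $k-x_i+u_i$ levels on side $i$. Since $u_i+1\ge(x_i+1)/J$, this number is at least $\max\{k-x_i,\,k/J\}$. The value of $B$ on this box is at most $B(\mathbf d^*)$, so

$$e^{f(\mathbf x)}\le e^{B(\mathbf d^*)+n}\prod_i\frac1{\max\{k-x_i,\,k/J\}}.$$

Now sum over $\mathbf x$, and use

$$\sum_{\ell=1}^k\frac1{\max\{\ell,k/J\}}\le\int_0^k\frac{d\ell}{\max\{\ell,k/J\}}=1+\log J.$$

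This gives $\log Z\le B(\mathbf d^*)+n+n\log(1+\log J)$. Together with (10), it proves the discrete statement.

*Continuous variables.* Let $k=\max\{2,\lceil M\rceil\}$, and run the algorithm on $f_k(\mathbf x)=f(\mathbf x/k)$ for $\mathbf x\in\mathcal X$. This energy is monotone and DR-submodular, with maximum at most $M$. The uniform distribution on $\prod_i[(k-1-d_i)/k,\,1]$ has ELBO at least $B(\mathbf d)-n\log k$.

Bounding $f$ on each grid cell by its value at the upper corner gives
$$Z\le k^{-n}\sum_{\mathbf x\in\{1,\dots,k\}^n}e^{f(\mathbf x/k)}.$$
Lower every coordinate that equals $k$ to $k-1$. By concavity along coordinates, this decreases $f$ by at most $nM/k\le n$. Each resulting point has at most $2^n$ preimages. Hence $\log Z\le\log Z(f_k)-n\log k+2n$, and the claim follows from the discrete statement. ∎

### Proof of Corollary 8

By (1) and Proposition 7, for large $k$ the relative error of Algorithm 2 is at most

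$$\frac{\frac14\log\lambda+\log(1+\log\lceil\lambda\rceil)+3}{\max\{\lambda,\log k\}}.$$

For $\lambda\le\log k$, this is largest at $\lambda=\log k$. For $\lambda\ge\log k$, it equals $(\frac14+o(1))(\log\lambda)/\lambda$, and $(\log\lambda)/\lambda$ is decreasing in this range. So it is at most $(\frac14+o(1))\log\log k/\log k$, uniformly in $\lambda$.

For the converse, take $\lambda=\log k/\log\log k$ in the proof of Proposition 4, and let $n\to\infty$. We have $0<z_1\le n(\lambda+\log k)$. By (6) and Proposition 2, every polynomial-query algorithm has ratio at most

$$\frac{z_0+n}{z_1}\le1-\frac{\frac14\log\lambda-4}{\lambda+\log k}=1-\Big(\frac14-o(1)\Big)\frac{\log\log k}{\log k}.\qquad∎$$
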